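# Who Wins a Large Election With Public Tallies and Strategic Vote Timing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaish, Abramova and Böhme introduced a referendum in which voting is costly, the running tally is public, informed voters choose when to vote, and uninformed voters follow the leader. They analyzed three voters and two turns. We analyze any fixed number of turns, with large Poisson blocs of voters and an unknown majority that has a symmetric prior, as the common voting cost $c$ tends to zero. Voters may coordinate on a public coin. The results depend on the number $K$ of turns that pass before uninformed voters begin to arrive.

If $K\ge3$, every map from the electorate's margin to a winning probability is approximated by an equilibrium. In particular, there is a symmetric equilibrium in which the minority wins with probability tending to one. For every $K\ge2$, the least probability of a minority victory over all equilibria is $c^{1-1/K}$, up to logarithmic factors. A secret ballot among informed voters gives $c^{1/2}$, so the tally allows a polynomial gain exactly when $K\ge3$. Finally, up to logarithmic factors, no $T$-turn procedure with public announcements and no transfers does better than $c^{T/(T+1)}$. Without uninformed voters, a simple deadline extension rule attains this rate in every symmetric equilibrium.

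## 1 Introduction

Online polls and blockchain referenda often stay open for days and display their running tally. A voter who must pay for a ballot can then vote at once, or wait to see whether the ballot is needed. Yaish, Abramova and Böhme [YAB24] modeled this choice with the aim of informing the design of voting procedures. In a game with three voters and two turns, they found equilibria with early, late and mixed timing.

A designer also needs to know who wins. Most elections have many voters, and are held because the majority is unknown. A tally can then help, by drawing more ballots into close races. It can also do harm, because it lets later voters react to earlier ones in ways that the counting rule does not control. We therefore ask:

> *In a large election with a public tally and strategic timing, how closely does the outcome follow the majority, and can another procedure do better?*

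### 1.1 Our Contributions

**Our model.** We keep the rules, payoffs and voter types of [YAB24], and replace each of the three voters by a large Poisson population. The margin between the two informed populations is unknown and has a symmetric prior. We also add a public coin, which voters may use to coordinate. The *error* of an equilibrium is the probability that the informed minority wins. The number of turns $T$ is fixed, the cost $c$ tends to zero, and $K\le T$ counts the turns before uninformed voters may arrive.

**Last stage analysis.** Consider a turn that settles the election and is much larger than the turns before it. We show that both sides can be indifferent about voting only if their turnout cancels the advantage that the leader is believed to have (Proposition 3.2). Such a turn is a poor test of who has the majority. It is useful as a threat, however, and both of our constructions use it to motivate earlier voters.

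**Timing game analysis.** We prove three results.

1. *Any outcome rule can arise* (Theorem 4.3). If $K\ge3$, every map from margins to winning probabilities is approximated by an exact equilibrium. Examples are supermajority rule, a predetermined winner and minority rule. This happens although all informed ballots are sincere and the side with more ballots always wins.
2. *The best equilibrium* (Theorem 4.4). The least error is $\frac12+o(1)$ if $K=0$. Up to logarithmic factors, it is $c^{1/2}$ if $K=1$ and $c^{1-1/K}$ if $K\ge2$. This covers every fixed voting window and arrival distribution.
3. *The best procedure* (Theorem 4.5). No choice of public announcements, closing rule and counting rule beats $c^{T/(T+1)}$ by more than a logarithmic factor. Without uninformed voters, a rule that announces only whether the race is too close to call attains this rate in every symmetric equilibrium. The case $T=1$ is the secret ballot.

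Both the improvement over the secret ballot and our minority rule equilibrium use a third turn, so they lie outside the game analyzed in [YAB24].

### 1.2 Related Work

| Publication | Timing | Voting cost | Turns | Electorate |
|---|---|---|---|---|
| **This work** | endogenous | yes | any fixed $T$ | large, unknown majority |
| [YAB24] | endogenous | yes | 2 | three voters |
| [DP14], [Sch22] | endogenous | no | 2 | finite |
| [GMT17], [MT23] | exogenous | yes | 2 | large |
| [BBM15] | set by a planner | yes | one voter at a time | finite |
| [BGV26] | exogenous | not modeled | $T$ | finite, unknown majority |

*Table 1: Related models of sequential voting.*

**Simultaneous voting.** With a common cost and a known majority, the minority turns out at a higher rate and wins a large election about half of the time. Polls can therefore reduce welfare [GG07, TY10]. With an unknown majority, a ballot is pivotal with probability of order $1/s$ when turnout is $s$ [CR81], and Myatt [Mya15] derives the resulting underdog effect. Proposition 3.2 is a quantitative form of these facts that tolerates arbitrary play after near ties.

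**Exogenous timing.** Gersbach, Mamageishvili and Tejada [GMT17] publish the result of a subsidized first round. They observe that a published lead can be followed either by no votes or by further voting, a multiplicity that we use. Mamageishvili and Tejada [MT23] and Vorobyev [Vor20] study disclosure between groups that vote in a fixed order. Bognar, Börgers and Meyer-ter-Vehn [BBM15] let a planner solicit costly votes sequentially. Gershkov and Szentes [GS09] do so for costly information, and find that deliberately inefficient decisions can improve incentives.

**Endogenous timing.** Dekel and Piccione [DP14] study costless timing with several candidates, and Schmieter [Sch22] studies it with common values. The closest work to ours is [YAB24].

**Closing rules.** Bhatt, Gehrlein and Valkanova [BGV26] derive optimal closing rules when ballots arrive exogenously. Ghalme and Meir [GM24] repeat inconclusive votes among sampled voters who estimate their influence heuristically. In our setting every ballot must be worth its cost, and this constraint determines the rates.

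**Techniques.** Selecting among last stage equilibria to discipline earlier play follows Benoît and Krishna [BK85]. Our turnout bound is related to the influence bounds of Al-Najjar and Smorodinsky [AS00] and to the level-one inequality [ODo14]. Geometrically growing batches appear in [PRCS16], and the retroactive ending in Section 4.3 is borrowed from candle auctions [HS21].

## 2 Preliminaries

**Voting mechanism.** A referendum between $\mathtt F$ and $\mathtt A$ lasts $T$ turns. Ballots are irrevocable, and simultaneous within a turn. The side with more ballots wins, with ties broken fairly. We write $Y=1$ if $\mathtt F$ wins and $Y=-1$ otherwise.

**Interim tally.** After each turn, both totals are published together with a fresh uniform random number, the *public coin*. We call this the *public-tally game*.

**Informed voters.** Nature draws an unobserved margin $\mu\in[-\frac12,\frac12]$ from a density $f$ that is even, continuous and positive on this interval. Given $\mu$, the numbers of informed supporters of $\mathtt F$ and $\mathtt A$ are independent Poisson variables with means $n(1+\mu)$ and $n(1-\mu)$. Their utilities are $Y$ and $-Y$, respectively. Each may vote once for her preferred side, in a turn of her choice, at cost $c$. The *error* is $\Pr[Y\ne\operatorname{sgn}\mu]$.

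**Uninformed voters.** The number of uninformed voters is Poisson with mean $n$. Each independently arrives in turn $t$ with probability $q_t$, where $\sum_tq_t\le1$. She votes for the published leader, or uniformly at random if there is none. Let $K$ be the number of turns before the first turn with $q_t>0$, and let $K=T$ if $q=0$.

**Other procedures.** In a general *procedure*, an operator observes each turn's counts, makes a public announcement after each turn, and picks $Y$ at the end. Both decisions may be arbitrary randomized functions of everything the operator has seen. There are no transfers. Uninformed ballots depend only on the announcements and on independent randomness. This includes secret ballots, quorums and early closing.

**Notations.** We fix $f$, $T$ and $q$, take $c$ sufficiently small, and allow any $n\ge c^{-5}$. Put $L=\ln(1/c)$. The letters $a$ and $C$ denote positive constants that depend only on fixed quantities, and $\asymp$ denotes equality up to such constants. The notation $\tilde O$ hides powers of $L$. All estimates are uniform over the histories and parameters considered.

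A quantity is *negligible* if it is $O(c^j)$ for every $j$. By Bernstein's inequality, if $s\ge L^2$, then a Poisson variable with mean at most $2s$ is within $L\sqrt s/4$ of its mean, except with negligible probability.

### 2.1 Solution Concept

As usual in Poisson games, voters of the same type use the same strategy. We use environmental equivalence [Mye98]: an $\mathtt F$ voter has prior $(1+\mu)f(\mu)$, an $\mathtt A$ voter has prior $(1-\mu)f(\mu)$, and given $\mu$, each sees the other voters as the Poisson population above.

Our lower bounds apply to every Bayes–Nash equilibrium, which we simply call an *equilibrium*. Our constructions are weak perfect Bayesian equilibria (WPBE): play is optimal at every history, and beliefs follow Bayes' rule on the path. A profile is *symmetric* if exchanging $\mathtt F$ and $\mathtt A$ leaves it unchanged.

### 2.2 Timing Game

**Intensities.** Give each informed voter an independent uniform label in $[0,n]$. Any strategy can be realized by letting the voters of a type vote in label order. At a public history $h$, the current turn uses a fresh interval of labels, of length $\lambda$ for $\mathtt F$ and $\kappa$ for $\mathtt A$. We call these lengths *intensities* and write $s=\lambda+\kappa$. Given $\mu$ and the past, the turn's informed counts $x',y'$ are independent Poisson variables with means
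$$\alpha=\lambda(1+\mu),\qquad \beta=\kappa(1-\mu).$$

**Gains.** Let $\hat\mu=\mathbb E[\mu\mid h]$. Let $Y^F$ and $Y^A$ be the outcomes when one extra $\mathtt F$ or $\mathtt A$ ballot is cast in the current turn. The gains from voting now rather than never are
$$G_F=\frac{\mathbb E[(1+\mu)(Y^F-Y)\mid h]}{1+\hat\mu},\qquad G_A=\frac{\mathbb E[(1-\mu)(Y-Y^A)\mid h]}{1-\hat\mu}.$$
The Poisson identity $\alpha\,\mathbb E[w(x'+1)-w(x')]=\mathbb E[w(x')(x'-\alpha)]$ gives
$$J_F:=\mathbb E[Y(x'-\alpha)\mid h]=\lambda(1+\hat\mu)G_F,\qquad J_A:=\mathbb E[Y(\beta-y')\mid h]=\kappa(1-\hat\mu)G_A.\tag{1}$$
Subtracting a function of $\mu$ from $Y$ changes neither $J_F$ nor $J_A$. By Cauchy–Schwarz,
$$G_F\le\sqrt{2/\lambda},\qquad G_A\le\sqrt{2/\kappa}.\tag{2}$$

**Proposition 2.1.** *In every equilibrium of every procedure, almost surely, all intensities are at most $2/c^2$ and*
$$G_F\le c,\quad G_A\le c,\quad\text{with equality for each side whose intensity is positive.}\tag{E}$$
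*Conversely, a profile with intensities at most $3/c^2$ is a WPBE if (E) holds at every history, for beliefs that follow Bayes' rule wherever it applies.*

*Proof.* Waiting leaves no trace. The payoff of any plan therefore equals the payoff of never voting, plus the expected value of $G-c$ at the history where the plan votes. This proves the converse.

In equilibrium, it also shows that a positive intensity requires $G\ge c$, so (2) bounds the intensities. Since $n>2T/c^2$, a positive mass of labels never votes. Never voting is thus optimal, which forces $G\le c$. ∎

## 3 Information Set Analysis

### 3.1 Beliefs

Let $x,y$ be the informed ballots cast so far, and put
$$N=x+y,\qquad d=x-y,\qquad \nu=\sqrt{N+1}.$$
We write $\nu_t$ for the value of $\nu$ after $t$ turns. The *record* of these turns consists of their informed and uninformed counts, together with the randomness and announcements that follow each of them. Let $\Pr_0$ and $\mathbb E_0$ refer to play when $\mu=0$. Relative to $\Pr_0$, the record has likelihood $e^{\psi(\mu)}$, where
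$$\psi(\mu)=x\ln(1+\mu)+y\ln(1-\mu)-\mu\sum_{j\le t}(\lambda_j-\kappa_j).$$

After $t\le K$ turns of the public-tally game, the public posterior is $\rho\propto fe^\psi$. We write $\varphi=\rho(0)$. Such a history is *balanced* if $\lambda=\kappa$ in all past turns. It is *regular* if $L^2\le\nu\le1/(cL^8)$ and $\psi'(m)=0$ for some $m$ with $|m|\le\frac12-\frac1L$.

**Lemma 3.1.**

- (a) *We have $\varphi\le C\nu$. In every procedure, $\mathbb E[X]\ge a\,\mathbb E_0[X/\nu_t]$ for every $X\ge0$ determined by the record of the first $t$ turns.*
- (b) *Fix $B$. If $|\psi'(0)|\le B\nu$, then $\rho\asymp\nu$ on $[-\frac1{2\nu},\frac1{2\nu}]$, and $\nu\hat\mu-\psi'(0)/\nu\to0$ uniformly as $N\to\infty$.*
- (c) *At a balanced history, $\varphi\le C\nu e^{-d^2/(16\nu^2)}$ and $|\hat\mu|\le C(|d|+\nu)/\nu^2$. If also $d\neq0$, then $\Pr[\operatorname{sgn}\mu\ne\operatorname{sgn}d\mid h]\le C\varphi/\nu$.*
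- (d) *At a regular history, $\mathbb E[\,|\mu-m|\mid h]\le C/\nu$. The interval $[\hat\mu-3/\nu,\hat\mu+3/\nu]$ lies in $[-\frac12,\frac12]$, and on it $\rho\asymp\nu$ and $|\psi'|\le C\nu$.*

This and all other omitted proofs are in Appendix A.

### 3.2 Decisive Turns

In a turn $t\le K$ with $s>0$, the new lead $Z=d+x'-y'$ has mean $s(\mu-\mu^*)$ given $\mu$, where
$$\mu^*=-(d+\lambda-\kappa)/s.$$
A large turn thus tests whether $\mu$ exceeds $\mu^*$. Call the turn *decisive* if, given $\mu,x',y'$ with $|Z|>T$, we have $Y=\operatorname{sgn}Z$ except with negligible probability.

**Proposition 3.2.** *Consider a decisive turn with $\lambda,\kappa\ge s/5$, $L^6\le s\le6/c^2$ and $\rho(\mu^*)\ge c$. Suppose that $I=[\mu^*-L/\sqrt s,\ \mu^*+L/\sqrt s]$ lies in $[-\frac12,\frac12]$, and that $|\psi'|\le\sqrt s/L^2$ on $I$. Then, for some $\Gamma=(2+o(1))\rho(\mu^*)/s$,*
$$G_F=\Gamma\,\frac{1+\mu^*}{1+\hat\mu}\Big(1+O\big(L^2/\sqrt s\big)\Big),\qquad G_A=\Gamma\,\frac{1-\mu^*}{1-\hat\mu}\Big(1+O\big(L^2/\sqrt s\big)\Big).$$

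Under these conditions, equal gains force $\mu^*=\hat\mu+O(L^2/\sqrt s)$. The turn then tests whether $\mathtt F$ is more popular than expected, which differs from testing whether it has a majority.

The arrival of uninformed voters acts as a deadline.

**Proposition 3.3.** *In an equilibrium of the public-tally game, condition on $\mu$ and on the first $K$ turns, and let $Z$ be the lead after them. If $Z\ne0$, then $Y=\operatorname{sgn}Z$ except with negligible probability. If $Z=0$, then $Y=1$ with probability $\frac12+O(\sqrt c)$.*

*Proof.* This is immediate if $K=T$. Otherwise, by Proposition 2.1, at most $C/c^2$ further informed ballots are cast, except with negligible probability. The number of uninformed ballots in turn $K+1$ is Poisson with mean at least $ac^{-5}$. If $Z\ne0$, they all go to the leader. If $Z=0$, their net vote is symmetric, and exceeds $C/c^2$ in absolute value with probability $1-O(\sqrt c)$. In both cases the informed ballots cannot overturn the resulting lead, and later uninformed ballots only increase it. ∎

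### 3.3 Continuation Play

To obtain exact equilibria from approximate calculations, we specify a family of profiles, called a *scheme*, and apply a fixed-point theorem once.

In a scheme, the public coin selects a *mode* after each turn. A *node* is a sequence of published counts and modes, so there are countably many nodes. Each node has at most two parameters, which range over compact intervals. Its intensities are at most $3/c^2$. These intensities, and the probabilities of the next modes given the new counts, depend continuously on the parameters of the node and its predecessors.

Both of our schemes use the following modes.

**Default mode.** If the published lead at the start of turn $t$ is at least $T-t+2$ in absolute value, then $\lambda=\kappa=0$. Otherwise, $\lambda,\kappa\in[0,3/c^2]$ are the node's parameters. Play stays in default mode thereafter.

In the first case, the leader wins even after one extra opposing ballot, so both gains are zero. In particular, any of the first $K$ turns that is followed by default mode is decisive.

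**Contest mode.** This mode is available at a regular history at the start of a turn $t\le K$. Its parameters are $\sigma\in[1,4]$ and $\tau\in[-1,1]$, and its intensities are determined by
$$\mu^*=\hat\mu+\tau/\nu,\qquad s=\sigma\rho(\mu^*)/c.$$
Default mode follows.

A node is *adjustable* if each of its parameters can be paired with one of the functions $G_F+G_A-2c$, $G_F-G_A$, $G_F-c$, $G_A-c$ at that node so that two conditions hold:

- Each paired function is positive at one specified end of its parameter's range and negative at the other, whatever the values of all other parameters.
- Condition (E) holds at the node whenever its paired functions vanish.

**Proposition 3.4.** *If every node outside default mode is adjustable, then some choice of parameters is a WPBE. If the scheme is invariant under exchanging $\mathtt F$ and $\mathtt A$, with $\tau$ replaced by $-\tau$, then the WPBE can be chosen symmetric.*

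**Proposition 3.5.** *Contest nodes are adjustable. For all parameter values, each side wins from a contest node with probability at least $a$, and the conditional error at a balanced default node is at most $C\varphi/\nu$.*

## 4 Timing Game Analysis

### 4.1 Turnout and Error

If the majority always won, no ballot would affect the outcome and nobody would vote. The next result quantifies this: a small error limits how fast turnout can grow in a close race. Let $s_t$ be the total intensity of turn $t$, and put $u_t=\sqrt{1+s_1+\dots+s_t}$.

**Proposition 4.1.** *Fix $\eta>0$. Suppose that an equilibrium of some procedure has error at most $\delta$, where $\delta\ge c$. With $\Pr_0$-probability at least $1-\eta$, for all $t$,*
$$u_t\asymp\nu_t\qquad\text{and}\qquad u_t/u_{t-1}\le CL\delta/c.$$

On the other hand, a small error requires many ballots in a close race.

**Proposition 4.2.** *If some guess of $\operatorname{sgn}\mu$ from the record of the first $t$ turns is wrong with probability at most $\delta$, then $\Pr_0[\nu_t\le v]\le C\sqrt{\delta v}$ for all $v>0$.*

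### 4.2 Equilibria Analysis

We first describe which outcomes can occur.

**Theorem 4.3.** *Let $K\ge3$, let $V:[-\frac12,\frac12]\to[-1,1]$ be measurable, and let $\varepsilon>0$. For all sufficiently small $c$, the public-tally game has a WPBE with*
$$\mathbb E\,\big|\,\mathbb E[Y\mid\mu]-V(\mu)\,\big|\le\varepsilon.$$
*If $V$ is odd, the WPBE can be chosen symmetric. In particular, there are symmetric WPBE whose error tends to $1$.*

The first turn of this equilibrium serves as a poll, after which the coin nominates a winner according to $V$. In the second turn, only the nominee's supporters vote, and they take a safe lead. They are willing to vote because an unusually weak showing may trigger a contest in the third turn.

The harder question is why anyone votes in the poll, since under minority rule a ballot counts against its own side. We make the poll's leader slightly more likely to be nominated when total turnout is high. Each voter believes that she is more likely than not to be in the majority, so she values higher turnout. In a poll of size $s$, this incentive can reach order $1/\sqrt s$, while the harm done by her ballot is of order $1/s$.

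We next determine how accurate the game can be.

**Theorem 4.4.** *In the public-tally game, if $K=0$, every equilibrium has error $\frac12+O(\sqrt c)$. If $K\ge1$, put $H=\max\{K,2\}$. Then:*

- (a) *Every equilibrium has error at least $c^{1-1/H}/L^3$.*
- (b) *Some symmetric WPBE has error $\tilde O(c^{1-1/H})$.*

In the equilibrium of part (b), voters carry out a sequential test. They stop once the tally is convincing, and return in much larger numbers while it is close. Up to logarithmic factors, the largest turnout grows by $c^{-2/H}$ per turn. When $K\ge2$, only $K-1$ turns can be used in this way, because a much larger turn $K$ would test the wrong threshold.

### 4.3 Extending the Deadline

For $K\ge3$, the public-tally game has both very accurate and very inaccurate symmetric equilibria. The following procedure tells voters when they are needed, but does not tell them who leads.

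**Extension rule.** The totals $x,y$ are sealed. After each turn, if $|\sqrt x-\sqrt y|\ge4\sqrt L$, the race is *called* for the leader and the poll closes. Otherwise, the operator announces only that the race is too close to call. If it is still uncalled after turn $T$, one of the $T$ turns is drawn uniformly. The leader at the end of that turn wins, with ties broken fairly.

The rule does not depend on $f$ or $n$. Its final draw gives early ballots an influence that late ballots lack, so that voters do not all wait.

**Theorem 4.5.**

- (a) *Every equilibrium of every $T$-turn procedure has error at least $a(c/L)^{T/(T+1)}$.*
- (b) *Let $q=0$. The extension rule has a symmetric equilibrium. In every symmetric equilibrium, its error is at most $CL\,c^{T/(T+1)}$, and the poll lasts more than $t$ turns with probability $\tilde O(c^{t/(T+1)})$.*

Thus, for $q=0$ and $T\ge2$, the best equilibrium of the public-tally game has the same exponent as the best procedure with one turn fewer. The extension rule also causes little delay, since the poll ends after one turn with probability tending to one.

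## 5 Conclusion

In large elections with a public coin and at least three turns before the bandwagon arrives, a public tally leaves the link between preferences and outcomes undetermined. The same rules support polynomially greater accuracy than a secret ballot, and also a nearly certain minority victory. Without uninformed voters, announcing only whether the race is close gives the optimal exponent in every symmetric equilibrium.

Our constructions for the public-tally game use the public coin, a common cost and a known expected electorate size. We do not know how far these assumptions can be relaxed. We also leave open the exact logarithmic factors and the full set of equilibrium outcomes for $K=2$.

## A Proofs

All intensities are $O(c^{-2})$. By Cauchy–Schwarz, events of negligible probability therefore contribute negligibly to the moments in (1).

### Proof of Lemma 3.1

On $[-\frac12,\frac12]$ we have $4N/9\le-\psi''\le4N$. Since $\psi(0)=0$,
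$$\psi'(0)\mu-2N\mu^2\le\psi(\mu)\le\psi'(0)\mu-\tfrac29N\mu^2.\tag{3}$$

(a) The mean of $e^{\psi(\mu)}$ and $e^{\psi(-\mu)}$ is at least their geometric mean, which is $(1-\mu^2)^{N/2}\ge e^{-N\mu^2}$. Hence $\int fe^\psi\ge a/\nu$. This integral equals $f(0)/\varphi$, and it is also the density of the record with respect to $\Pr_0$.

(b) By (3), $\int fe^\psi\asymp1/\nu$, and $|\psi|\le C$ on the stated interval. For bounded $v$, as $N\to\infty$,
$$\psi(v/\nu)=v\psi'(0)/\nu-v^2/2+o(1).$$
Moreover, $\psi(v/\nu)\le B|v|-v^2/9$ when $N\ge1$. Dominated convergence and the continuity of $f$ give the claim about the mean.

(c) Here $\psi'(0)=d$, and we may assume $d\ge0$. On the interval $[\frac d{8\nu^2},\frac d{8\nu^2}+\frac1{8\nu}]\subset[0,\frac14]$, (3) gives $\psi\ge d^2/(16\nu^2)-\frac1{16}$. This yields the bound on $\varphi$.

If $N=0$, then $\hat\mu=0$. Otherwise, for $|\mu|\ge9d/N$, (3) and (a) give $\rho(\mu)\le C\nu e^{-N\mu^2/9}$. Hence $|\hat\mu|\le9d/N+C/\nu$. Finally, $\rho(\mu)\le C\varphi e^{-2N\mu^2/9}$ for $\mu<0$, and integration gives the last claim.

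(d) Expanding $\psi$ around $m$ as in (3) gives
$$a\nu e^{-2N(\mu-m)^2}\le\rho(\mu)\le C\nu e^{-2N(\mu-m)^2/9},\qquad |\psi'(\mu)|\le4N|\mu-m|.$$
All claims follow, using $1/\nu=o(1/L)$. ∎

### Proof of Proposition 3.2

Condition on $\mu$, and put $D_F=\mathbb E[Y^F-Y]$ and $D_A=\mathbb E[Y-Y^A]$. If $\mu\notin I$, then $|Z|\le T+1$ has negligible probability, so $D_F$ and $D_A$ are negligible.

Let $\mu\in I$. We have $|\mathbb Ee^{i\theta Z}|=e^{-(\alpha+\beta)(1-\cos\theta)}$. Fourier inversion gives
$$\max_j\Pr[Z=j]\le C/\sqrt s,\qquad \big|\Pr[Z=1]-\Pr[Z=-1]\big|\le C/s.$$
Write $Y=\operatorname{sgn}Z+R$. The first summand contributes $\Pr[Z\in\{-1,0\}]$ to $D_F$ and $\Pr[Z\in\{0,1\}]$ to $D_A$. Both contributions are within $O(1/s)$ of
$$w(\mu):=\frac1s\frac{d}{d\mu}\mathbb E[\operatorname{sgn}Z]=\frac\lambda s\Pr[Z\in\{-1,0\}]+\frac\kappa s\Pr[Z\in\{0,1\}].$$
The summand $R$ contributes $\mathbb E[R(x'-\alpha)]/\alpha$ to $D_F$. Outside a negligible event, $R$ vanishes unless $|Z|\le T$, and $|x'-\alpha|\le L\sqrt s$. As $\alpha\ge s/10$, this contribution is $O(L/s)$. The same holds for $D_A$. Therefore $D_F$ and $D_A$ both equal $w+O(L/s)$ on $I$.

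Across $I$, the value $\mathbb E[\operatorname{sgn}Z]$ rises from $-1$ to $1$, up to negligible terms. Hence $\int_Iw=(2+o(1))/s$. The hypothesis on $\psi'$ and the uniform continuity of $f$ give $\rho=(1+o(1))\rho(\mu^*)$ on $I$. So $\Gamma:=\int_I\rho w$ has the stated size, and
$$(1+\hat\mu)G_F=\big(1+\mu^*+O(L/\sqrt s)\big)\Gamma+O\big(\rho(\mu^*)L^2/s^{3/2}\big).$$
This is the formula for $G_F$. The formula for $G_A$ follows in the same way. ∎

### Proof of Proposition 3.4

We define beliefs by multiplying $f$ by the Poisson likelihoods of the published counts. When a count has no uninformed component, we drop the factor $\lambda^{x'}$ or $\kappa^{y'}$, which does not depend on $\mu$. These beliefs are defined at every node, agree with Bayes' rule, and are continuous in the intensities.

The horizon is finite and the intensities are bounded. Each gain is therefore a uniformly convergent series of continuous functions of finitely many parameters. So it is continuous in the product topology.

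For a parameter $\theta$ outside default mode, let $h_\theta$ be its paired function, with the sign chosen to make it positive at the lower end. For a default intensity, let $h_\theta$ be the corresponding $G-c$. Map each $\theta$ to the point of its interval nearest to $\theta+h_\theta$. This is a continuous self-map of a product of compact intervals, so it has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point, no parameter outside default mode lies at an endpoint, so its paired function vanishes. By (2), no default intensity equals $3/c^2$. Each default intensity is thus either interior with $G=c$, or zero with $G\le c$. Hence (E) holds everywhere, and Proposition 2.1 applies.

In the invariant case, the map preserves the compact convex set of symmetric parameter vectors, and we take a fixed point there. ∎

### Proof of Proposition 3.5

At a contest node, Lemma 3.1(d) gives $s\asymp\nu/c$. Regularity then gives $aL^8\nu^2\le s\le c^{-2}$. In particular, $|d|=o(s)$. Since $\lambda-\kappa=-s\mu^*-d$ and $|\mu^*|\le\frac12$, both intensities are at least $s/5$.

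Lemma 3.1(d) supplies the remaining hypotheses of Proposition 3.2, whose relative error is here $o(1/\nu)$. Both gains therefore equal $(2+o(1))c/\sigma$. At $\tau=\pm1$, the difference $G_F-G_A$ has the sign of $\tau$. So the node is adjustable.

If $\mu-\hat\mu\in[2/\nu,3/\nu]$, then $\mathtt F$ wins except with negligible probability. This interval has posterior mass at least $a$. The same argument applies to $\mathtt A$.

At a balanced default node with $|d|>T$, the leader wins and Lemma 3.1(c) applies. If $|d|\le T$, then $\varphi\ge a\nu$ by Lemma 3.1(b), and the bound is trivial. ∎

### Proof of Proposition 4.1

Let $M_t=(x'-\alpha)-(y'-\beta)$ in turn $t$, and let $\mathcal E$ be the error event. By (1) and (E),
$$cs_t/2\le J_F+J_A=\mathbb E[(Y-\operatorname{sgn}\mu)M_t\mid h]\le2\,\mathbb E[\mathbf 1_{\mathcal E}|M_t|\mid h].$$
The number $u_t$ is determined by $h$, and $s_t/u_t\ge u_t-u_{t-1}$. Hence
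$$c\,\mathbb E[u_t-u_{t-1}]\le4\,\mathbb E[\mathbf 1_{\mathcal E}|M_t|/u_t].$$

For $|\theta|\le1$, the conditional log moment generating function of $M_t$ is at most $(\alpha+\beta)\theta^2\le2s_t\theta^2$. Thus $\mathbb Ee^{|M_t|/u_t}\le2e^2$. Using $v\le L+ce^v$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E}|M_t|/u_t]\le L\delta+2e^2c\le CL\delta.$$
Lemma 3.1(a), applied to the first $t-1$ turns, now gives
$$\mathbb E_0\big[(u_t-u_{t-1})/\nu_{t-1}\big]\le CL\delta/c.\tag{4}$$

By Chebyshev's inequality, with $\Pr_0$-probability at least $1-T/B^2$, the informed turnout of every turn $t$ is within $B\sqrt{s_t}\le(s_t+B^2)/2$ of $s_t$. On this event, $u_t\asymp\nu_t$ for all $t$. Take $B$ large and apply Markov's inequality to (4). ∎

### Proof of Proposition 4.2

We may assume $v\ge1$. We use Le Cam's inequality: for two distributions with densities $p_1,p_2$ and affinity $A=\int\sqrt{p_1p_2}$, the two error probabilities of any test sum to at least $A^2/2$.

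For $0<\mu\le1/(2v)$, the records under $\mu$ and $-\mu$ have affinity
$$\mathbb E_0(1-\mu^2)^{N/2}\ge e^{-1/4}\Pr\nolimits_0[\nu_t\le v].$$
Integrating over these $\mu$ gives $\delta\ge a\Pr_0[\nu_t\le v]^2/v$. ∎

### Proof of Theorem 4.3

By approximation in $L^1$ and a rescaling of $\varepsilon$, it suffices to treat a Lipschitz function $V$ on $[-1,1]$ with $|V|\le1-2\varepsilon$, and to achieve distance $2\varepsilon+o(1)$. An odd function can be approximated by odd ones. Put $\ell=\lceil L^{20}\rceil$.

**The scheme.** Turn 1 has $\lambda=\kappa=\ell/2$ and parameters $\sigma,\tau\in[-1,1]$. After it, put $m=d/N$, with $m=0$ if $N=0$, and let
$$W=V(m)+\varepsilon\,\mathbf 1\{N\ge\ell\}\,(\tau+\sigma m)\in[-1,1].$$
Call the tally *ordinary* if $|N-\ell|\le L\sqrt\ell$ and $|m|\le\frac12-\frac2L$. This has probability $1-O(1/L)$, and an ordinary tally is regular. If the tally is not ordinary, default mode follows. Otherwise, the coin nominates $\mathtt F$ with probability $(1+W)/2$, and $\mathtt A$ with the remaining probability.

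We describe turn 2 when $\mathtt A$ is nominated. The other case is its mirror image. The intensities are $\lambda=0$ and $\kappa=2\ell$, and there is one parameter $\theta\in[0,1]$. Define the shortfall
$$R(\mu)=2\ell(1-\mu)-y'.$$
Let $B$ be a large constant, chosen below. The *trigger* is the event that $x'=0$ and $R(m)\in[B\sqrt\ell,2B\sqrt\ell]$. After the trigger, turn 3 is a contest with probability $\theta/L$. In all other cases, default mode follows.

**Turn 2 is adjustable.** The deficit of $\mathtt A$ is at most $N/2\le0.6\ell$, while $y'$ has mean at least $\ell$. So $\mathtt A$ wins, except with negligible probability, unless a contest occurs. An extra $\mathtt F$ ballot prevents the trigger. Hence $G_F$ is at most a negligible quantity, and $G_F<c$.

Suppose that the trigger occurs, and let $\psi_1,\psi_2$ be the log likelihoods after turns 1 and 2. Then
$$\psi_2'(\mu)=\psi_1'(\mu)+R(\mu)/(1-\mu),\qquad\psi_1'(m)=0.$$
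By the bounds on $\psi_2''$, the function $\psi_2'$ has a root $m_2$ with $0<m_2-m\le CB/\sqrt\ell$. The new history has $\nu\asymp\sqrt\ell$ and is regular, so contest mode is available. Moreover,
$$R(m_2)=-(1-m_2)\psi_1'(m_2)\ge\tfrac\ell5(m_2-m)=\tfrac1{10}\big(R(m)-R(m_2)\big).$$
Therefore $R(m_2)\ge B\sqrt\ell/11$. At the contest node $h_2$, Proposition 3.5 and Lemma 3.1(d) give
$$\mathbb E[\mathbf 1\{Y=1\}R(\mu)\mid h_2]\ge aR(m_2)-2\ell\,\mathbb E[\,|\mu-m_2|\mid h_2]\ge(aB/11-C)\sqrt\ell.$$
Here $a$ and $C$ do not depend on $B$. Fix $B$ so that the right side is at least $\sqrt\ell$.

Before turn 2, the posterior gives constant mass to $|\mu-m|\le C/\sqrt\ell$. By the central limit theorem, the trigger thus has probability bounded below. By (1), $J_A=2\,\mathbb E[\mathbf 1\{Y=1\}R(\mu)\mid h]$. So $G_A$ is negligible at $\theta=0$, and $G_A\ge a/(L\sqrt\ell)>c$ at $\theta=1$. The node is adjustable, and the nominee loses with probability $O(1/L)$.

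**Turn 1 is adjustable.** Let $r=\mathbb E[Y\mid\mu,x,y]-W$, where $x,y$ are the first turn's counts. We have $|r|\le2$, and the preceding step gives $\mathbb E|r|=O(1/L)$. By (1) and Cauchy–Schwarz, $r$ contributes $O(1/\sqrt{\ell L})$ to each gain.

The turnout $N$ is Poisson with mean $\ell$, independently of $\mu$. Let $\pi=\Pr[N=\ell-1]\asymp1/\sqrt\ell$. An extra ballot changes $W$ by $O(1/(N+1))$, and adds a further $\varepsilon(\tau+\sigma m)$ if $N=\ell-1$. Since $\mathbb E[m\mid\mu,N]=\mu$ for $N\ge1$, and $\mathbb E\mu=0$,
$$G_F=\varepsilon\pi\big(\tau+\sigma\,\mathbb E\mu^2\big)+o(\pi),\qquad G_A=\varepsilon\pi\big(-\tau+\sigma\,\mathbb E\mu^2\big)+o(\pi).$$
Also $c=o(\pi)$. Hence $G_F+G_A-2c$ has the sign of $\sigma$ at $\sigma=\pm1$, and $G_F-G_A$ has the sign of $\tau$ at $\tau=\pm1$.

**The outcome.** Proposition 3.4 gives a WPBE, which is symmetric if $V$ is odd. Its distance from $V$ is at most
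$$\mathbb E|r|+\mathbb E|W-V(\mu)|\le2\varepsilon+o(1).$$
The last claim of the theorem is the case $V=-\operatorname{sgn}$. ∎

### Proof of Theorem 4.4, lower bounds

The case $K=0$ follows from Proposition 3.3. Let $K\ge1$, and suppose that an equilibrium has error at most $\delta=c^{1-1/H}/L^3$. Let $Y'$ be the leader after turn $K$, with ties broken fairly. By Proposition 3.3, the errors of $Y$ and $Y'$ differ by $O(\sqrt c)$, also conditionally on the history before turn $K$.

**Turnout before turn $K$.** The guess $Y'$ has error $O(\sqrt c)$. By Propositions 4.1 and 4.2, with $\Pr_0$-probability at least $3/4$,
$$u_t\asymp\nu_t\ \text{ and }\ u_t/u_{t-1}\le Q:=Cc^{-1/H}L^{-2}\ \text{ for all }t,\qquad u_K\ge a/\sqrt c.$$
On this event, $aL^2\le u_{K-1}\le Q^{K-1}$. For $K=1$, this contradicts $u_0=1$. From now on, $K=H\ge2$.

**The expected margin is not close to zero.** Before turn $K$, we have $\psi'(0)=\sum_{t<K}M_t$, where $M_t=x'-y'-(\lambda-\kappa)$ in turn $t$. Under $\Pr_0$ and given the past, $M_t$ has mean zero, variance $s_t$, and point masses at most $C/\sqrt{s_t}$. For a large constant $B$, the following therefore hold for all $t<K$, with $\Pr_0$-probability at least $1-CT^2/B\ge3/4$:

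- $|M_t|\le B\sqrt{s_t}$.
- If $s_t\ge B^2$, then $|M_1+\dots+M_t|\ge2T\sqrt{s_t}/B$.

Work on the intersection of this event with the previous one. Let $j<K$ maximize $B^{2j}\sqrt{s_j}$. Then $\sqrt{s_j}\asymp u_{K-1}\to\infty$, and $|M_t|\le\sqrt{s_j}/B$ for $j<t<K$. It follows that
$$T\sqrt{s_j}/B\le|\psi'(0)|\le TBu_{K-1}.$$
So, with $\Pr_0$-probability at least $1/2$, the history before turn $K$ satisfies
$$aL^2\le\nu\le CQ^{K-1},\qquad|\psi'(0)|\asymp\nu.\tag{5}$$
At such a history, Lemma 3.1(b) gives $\rho\asymp\nu$ on $[-\frac1{2\nu},\frac1{2\nu}]$. It also gives $|\hat\mu|\ge\eta/\nu$ for a constant $\eta\in(0,\frac12)$.

**Turn $K$ cannot resolve the race.** We show that the conditional error at almost every history satisfying (5) is at least $aL^{-3}$. There are three cases for the intensities of turn $K$.

1. Suppose $\sqrt s<L^3\nu$. For $0<\mu<1/(L^3\nu)$, the laws of $(x',y')$ under $\mu$ and $-\mu$ have affinity $e^{-s(1-\sqrt{1-\mu^2})}\ge e^{-1}$. By Le Cam's inequality, $Y'$ has conditional error at least $aL^{-3}$. Hence so does $Y$.
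2. Suppose $\sqrt s\ge L^3\nu$ and $|\mu^*|\ge\eta/(2\nu)$. Take $\mu$ with the sign of $\mu^*$ and $|\mu|\le\eta/(4\nu)$. The mean of $Z$ has the opposite sign and size at least $\eta L^3\sqrt s/4$. So the conditional error is at least $a$.
3. Suppose $\sqrt s\ge L^3\nu$ and $|\mu^*|<\eta/(2\nu)$. Then $|\lambda-\kappa|\le s|\mu^*|+|d|=o(s)$, so both sides vote and $G_F=G_A=c$. The turn is decisive by Proposition 3.3. Also $\rho(\mu^*)\asymp\nu$ and $|\psi'|\le C\nu$ on $I$. Proposition 3.2 gives $|\mu^*-\hat\mu|=O(1/(L\nu))$, which contradicts $|\hat\mu|\ge\eta/\nu$.

By Lemma 3.1(a), the histories satisfying (5) have probability at least $aQ^{-(K-1)}$. Therefore
$$\delta\ge aL^{-3}Q^{-(K-1)}\ge aL^2\delta,$$
which is false for small $c$. ∎

### Proof of Theorem 4.4, upper bound

Put $\ell=\lceil L^{20}\rceil$ and $g=c^{-1/H}$. A balanced history is *eligible* if $\varphi\ge c\ell\nu^2$, and either it is the initial history or $N\ge\ell/2$. The initial history is eligible, since it has $\varphi=f(0)$.

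**Sampling mode.** Play starts in this mode. At an eligible history before a turn $t\le H-1$, put $k=H-t$ and
$$b_k=cg\nu+\frac{\varphi}{g^k\nu},\qquad s_0=\min\Big\{\frac\varphi c,\ \Big(\frac{\ell^kb_k}{c}\Big)^2\Big\},\qquad\gamma=\frac{cs_0}\varphi\in(0,1].$$
These quantities depend only on the turn and the tally. The parameters are $\sigma\in[1,4]$ and $\tau\in[-1,1]$. The intensities are $\lambda=\kappa=s/2$, with $s=\sigma s_0$. Let $N'=x'+y'$. After the turn, the coin selects one of two branches.

- With probability $\gamma$, play *stops*. Default mode follows, with one exception. If $\sqrt{s_0}\le|Z|\le2\sqrt{s_0}$ and $s_0/2\le N'\le8s_0$, then a contest follows with probability
$$p=\min\Big\{1,\ \max\big\{0,\ \tau L^{-4}\operatorname{sgn}(Z)(s-N')/\sqrt s\big\}\Big\}.$$
- With probability $1-\gamma$, play *continues*. Sampling mode follows if the new history is eligible, and default mode follows otherwise.

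If $k=1$, then $b_1^2\ge4c\varphi$, so $\gamma=1$. Hence sampling ends by turn $H-1$, and any contest occurs by turn $H$. We first treat $K\ge2$, so that $H=K$.

**Basic estimates.** Eligibility and Lemma 3.1(c) give
$$|d|\le4\sqrt L\,\nu,\qquad\ell\nu^2\le s_0\le C/(c^2\ell),\qquad|\hat\mu|=O(L^{-9}).\tag{6}$$
Every history at which we start a contest is therefore regular. We also have $|\mu^*|=|d|/s\le1/\sqrt s$. For $|\mu|\le3L/\sqrt s$, we have $|\psi'|\le L\nu\le\sqrt s/L^2$, and thus $\rho=(1+o(1))\varphi$.

Outside a negligible event, $|Z-s\mu|<L\sqrt s$ and $|N'-s|\le L\sqrt s$. Call such outcomes *typical*. In a typical outcome, $|Z|>L\sqrt s$ implies $\operatorname{sgn}Z=\operatorname{sgn}\mu$, while $|Z|\le L\sqrt s$ implies $|\mu|\le2L/\sqrt s$. Hence
$$\Pr\big[|Z|\le L\sqrt s\mid h\big]\le CL\varphi/\sqrt s.\tag{7}$$

**The error.** We show by induction on $k$ that, for all parameter values, the conditional error at a sampling node is at most $CL\ell^kb_k$.

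By (7), the stopping branch contributes at most
$$\gamma\,CL\varphi/\sqrt s\le CLc\sqrt{s_0}\le CL\ell^kb_k.$$
This settles the case $\gamma=1$, and in particular $k=1$.

If $\gamma<1$, then $k\ge2$, $c\sqrt{s_0}=\ell^kb_k$ and $\sqrt s\ge g\nu$. Consider a typical outcome in the continuing branch, and use primes for the new history. We have $\nu'\asymp\sqrt s$ and $N'\ge\ell/2$.

If $|Z|>L\sqrt s$, the new history is ineligible by the first bound in (6), and the majority wins. Otherwise, we claim that its conditional error is at most $CL\ell^{k-1}b'_{k-1}$. If it is eligible, this is the induction hypothesis. If it is not, Proposition 3.5 bounds its error by $C\varphi'/\nu'\le Cc\ell\nu'$, which suffices.

Now $b'_{k-1}\le C(cg\sqrt s+g^{1-k})$. By (7) and $\varphi\le C\nu$, the error of the continuing branch is at most
$$CL^2\ell^{k-1}\Big(cg\varphi+\frac{\varphi}{g^{k-1}\sqrt s}\Big)\le CL^2\ell^{k-1}b_k=CL^2c\sqrt{s_0}/\ell.\tag{8}$$
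This completes the induction. At the initial history,
$$b_{H-1}=cg+f(0)g^{1-H}=O(c^{1-1/H}).$$
Every profile in the scheme thus has the required error.

**Sampling nodes are adjustable.** Decompose
$$J_F=\gamma(J_F^0+\Delta_F)+(1-\gamma)J_F^1,$$
and likewise $J_A$. Here $J^0$ is the moment when default mode always follows, $\Delta$ is the change caused by contests, and $J^1$ is the moment in the continuing branch.

If $\gamma<1$, subtract $\operatorname{sgn}\mu$ from $Y$ and use (8). This gives
$$|J_F^1|,\ |J_A^1|\le CL^3cs_0/\ell=O(\gamma\varphi L^{-17}).$$
By Proposition 3.2, $J_F^0$ and $J_A^0$ both equal $(1+o(1))\varphi$, and they differ by $O(\varphi L^{-8})$. On typical outcomes $p\le L^{-3}$, so (7) gives $|\Delta_F|,|\Delta_A|=O(\varphi/L)$. By (1) and (6), both gains equal
$$(2+o(1))\gamma\varphi/s=(2+o(1))c/\sigma.$$
Thus $G_F+G_A-2c$ is positive at $\sigma=1$ and negative at $\sigma=4$.

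For the second parameter, let $W$ be the expected value of $Y$ at the contest node that follows a given tally. Since $\alpha+\beta=s$,
$$\Delta_F-\Delta_A=\mathbb E\big[\,p\,(1-W\operatorname{sgn}Z)\operatorname{sgn}(Z)(s-N')\mid h\big],$$
where $p=0$ outside the contest range. Every nonzero term has the sign of $\tau$. Proposition 3.5 gives $1-W\operatorname{sgn}Z\ge a$.

Let $\tau=\pm1$. By the bivariate central limit theorem, applied for $|\mu|\le1/\sqrt s$, the event
$$\sqrt{s_0}\le Z\le2\sqrt{s_0},\qquad\sqrt s\le\tau(s-N')\le2\sqrt s$$
has probability at least $a\varphi/\sqrt s$. On it, $p\ge L^{-4}$. Hence $\tau(\Delta_F-\Delta_A)\ge a\varphi L^{-4}$. Using (1) and (6) again,
$$\tfrac s2(G_F-G_A)=\gamma(\Delta_F-\Delta_A)+O(\gamma\varphi L^{-8}),$$
which has the sign of $\tau$. The node is adjustable, and Proposition 3.4 gives a symmetric WPBE.

**The case $K=1$.** Use the same scheme with $H=2$, but fix $\tau=0$ in turn 1, so that no contest occurs. The proof of Proposition 3.4 gives a symmetric fixed point with $G_F+G_A=2c$ in turn 1, and with (E) at all later nodes. Symmetry gives $G_F=G_A$ in turn 1. ∎

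### Proof of Theorem 4.5

(a) Let $\delta$ be the larger of the error and $c$. By Propositions 4.1 and 4.2, with positive $\Pr_0$-probability,
$$a/\delta\le u_T\le(CL\delta/c)^T.$$
Hence $\delta\ge a(c/L)^{T/(T+1)}$. This exceeds $c$ for small $c$, so $\delta$ is the error.

(b) While the poll is open, there is one public history per turn. A symmetric profile is therefore a list of intensities $\lambda_t=\kappa_t$, and $G_F=G_A$ in each turn. Every turn is reached with positive probability, so the gains are continuous. The map in the proof of Proposition 3.4, applied to $[0,3/c^2]^T$, gives a symmetric equilibrium.

Now fix any symmetric equilibrium. Imagine that voters follow their plans for all $T$ turns, even after a call, and let $x_t,y_t$ be the resulting totals. The numbers $u_t$ are then deterministic, and $u_T\le C/c$. Put $z=4\sqrt L$.

**Calls are reliable.** For a Poisson variable $X$ with mean $\alpha$, Chernoff's bound and the inequality $v\ln(v/\alpha)-v+\alpha\ge(\sqrt v-\sqrt\alpha)^2$ give
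$$\Pr\big[|\sqrt X-\sqrt\alpha|\ge z/2\big]\le2c^4.$$
So, for every $\mu$, with probability at least $1-4Tc^4$, each $\sqrt{x_t}-\sqrt{y_t}$ differs by less than $z$ from
$$\sqrt{(u_t^2-1)/2}\,\big(\sqrt{1+\mu}-\sqrt{1-\mu}\big).$$
On this event, the race is never called for the minority, and it is never called at all if $\mu=0$. It is called by turn $t$ if $|\mu|\sqrt{(u_t^2-1)/2}\ge2z$. Consequently,
$$\Pr[\text{uncalled after turn }t]\le Cz/u_t,\qquad\text{error}\le Cz/u_T.\tag{9}$$

**Turnout must grow.** An extra $\mathtt F$ ballot never hurts $\mathtt F$. It cannot delay a call for $\mathtt F$, hasten a call for $\mathtt A$, or lower the lead in the drawn turn.

Let $E_t$ be the event that the race is never called, turn $t$ is drawn, and $x_t=y_t$. On $E_t$, an extra $\mathtt F$ ballot in turn $t$ raises the expected value of $Y$ by $1$. Since $\frac12\le1+\mu\le\frac32$, (E) and (9) imply
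$$\Pr[E_t]\le Ccz/u_{t-1}.\tag{10}$$

Under $\Pr_0$, the totals $x_t$ and $y_t$ are independent and identically distributed. By Chebyshev's inequality, each lies within $u_t$ of its mean with probability at least $\frac12$. This range contains at most $3u_t$ integers. By Cauchy–Schwarz, the two totals are equal and in this range with probability at least $1/(12u_t)$.

Independently, at most $2u_T^2$ ballots are cast after turn $t$, with probability at least $\frac12$. When both events occur, $\nu_T\le Cu_T$. Lemma 3.1(a) therefore gives
$$\Pr[E_t]\ge\frac aT\Big(\mathbb E_0\big[\mathbf 1\{x_t=y_t\}/\nu_T\big]-4Tc^4\Big)\ge\frac a{u_tu_T}.$$
Together with (10), this yields $u_{t-1}/u_t\le Ccz\,u_T$. Multiplying over all turns gives
$$u_T\ge a(cz)^{-T/(T+1)}.$$
By (9), the error is at most $CL\,c^{T/(T+1)}$.

**Delay.** Apply Proposition 4.1 with this error bound. Under $\Pr_0$, the poll stays open to the end with probability $1-o(1)$. Our deterministic numbers thus satisfy $u_t/u_{t-1}=\tilde O(c^{-1/(T+1)})$. The lower bound on $u_T$ then gives $1/u_t=\tilde O(c^{t/(T+1)})$, and (9) completes the proof. ∎
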